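# A short convergence proof for a shrinking iterative method for infinite families of maximal monotone operators in a uniformly convex and smooth Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei, Chen, Zhang and Agarwal proved that a shrinking iterative method with errors converges strongly to a common zero of two infinite families of maximal monotone operators in a uniformly convex and uniformly smooth Banach space. They assume that a common zero exists, that errors and tolerances tend to zero, that the resolvent parameters of each operator stay away from 0, and that the relaxation parameters stay away from 1. We give a short proof of their theorem under these assumptions, with uniform smoothness weakened to smoothness. One inequality, a consequence of the bias–variance identity for the Lyapunov functional, shows both that the shrinking sets contain the common zeros and that all the resolvent values converge. It treats resolvents in parallel and in succession alike. Only textbook facts on the duality mapping and on nearest points are quoted in the proof.

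**Keywords:** Lyapunov functional; Maximal monotone operators; Shrinking projection method; Bias–variance identity; Strong convergence

## 1 Introduction

In what follows, $E$ is a real uniformly convex and smooth Banach space with dual $E^*$, and $N=\{1,2,\dots\}$. We write $\langle x,f\rangle$ for the duality pairing and "$\to$" for convergence in norm. The normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and the Lyapunov functional [1] is
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad x,y\in E.$$
If a set $K\subset E$ has exactly one point nearest to $x$, that point is denoted by $P_Kx$.

An operator $A:E\to2^{E^*}$ is monotone if $\langle x-y,x^*-y^*\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. As in [2], it is called maximal monotone if, in addition, $J+rA$ is onto $E^*$ for every $r>0$. This is equivalent to maximality of the graph [3]. The zero set of $A$ is $A^{-1}0=\{x:0\in Ax\}$, and its resolvents are $R^A_r=(J+rA)^{-1}J$.

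In 2008, Takahashi, Takeuchi and Kubota [4] introduced the shrinking projection method. For a nonexpansive self-mapping $T$ of a Hilbert space $H$, it reads
$$\begin{cases}
x_1\in H,\qquad C_1=H,\\
y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_{n+1}=\{v\in C_n:\|v-y_n\|\le\|v-x_n\|\},\\
x_{n+1}=P_{C_{n+1}}x_1,\quad n\in N.
\end{cases}\tag{1.1}$$
If $T$ has a fixed point and $0\le\alpha_n\le a<1$, then $x_n$ converges to the fixed point nearest to $x_1$. In 2009, Kimura and Takahashi [5] treated such methods in Banach spaces by means of Mosco convergence of sets. Versions that allow errors in the projection were studied by Kimura [6]; see [7] for later developments.

In 2014, Wei and Tan [8] combined two finite families of maximal monotone operators, using an average of resolvents for one and an average of products of resolvents for the other. In 2018, Wei and Agarwal [9, 10] studied shrinking methods for infinite families in which any almost nearest point may serve as the next iterate.

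In 2020, Wei, Chen, Zhang and Agarwal [2] brought these constructions together in the algorithm (3.1) below. They proved its strong convergence when $E$ is also uniformly smooth [2, Theorem 3.1]. Their proof, the only one we know, has ten steps and uses seven quoted lemmas. These include Tsukada's theorem on Mosco convergence [11], Xu's inequality [12] and two lemmas quoted from Kamimura and Takahashi [13]. Its longest step estimates the displacement caused by each resolvent, with separate calculations for the two families.

There are other established tools for such averages and products. One is the theory of strongly relatively nonexpansive sequences [14, 15]. Another is an inequality of Xu's type in the uniformly convex space $E^*$, as in the recent paper [16]. These also work by showing that displacements tend to zero.

The purpose of this paper is to prove the whole of [2, Theorem 3.1] without displacement estimates or convergence theory for sets. The main observation is the following. If $Jy$ is a weighted mean of the functionals $Ju_i$, with weights $c_i$, then
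$$\sum_i c_i\varphi(v,u_i)-\varphi(v,y)\quad\text{does not depend on }v.\tag{1.2}$$
We bound this constant by taking $v$ to be a common zero, and then use the bound with $v$ equal to the limit of the iterates. This shows directly that every $u_i$ approaches that limit, however the $u_i$ were built from resolvents.

The identity (1.2) is known: it is the bias–variance decomposition of a Bregman distance [17, 18]. Its two-term form occurs in the proof of [15, Theorem 5.5], where it is followed by an appeal to uniform convexity of $E^*$. Our contribution is to evaluate it at the limit point, and the short proof that results.

## 2 Preliminaries

Smoothness of $E$ means that $J$ is single-valued; every uniformly smooth space is smooth. We take the following standard facts from [19].

- $J$ is bijective and norm-to-weak\* continuous, and $\langle x-y,Jx-Jy\rangle>0$ for $x\ne y$.
- $P_Kx$ exists for every non-empty closed convex set $K$ and every $x\in E$.

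Since $\|Jy\|=\|y\|$, it follows that $\langle x,Jy\rangle$ and $\varphi(x,y)$ are jointly continuous in $(x,y)$. It also follows that $R_r^A$ is single-valued for a maximal monotone $A$: the point $v=R^A_ru$ is the unique solution of $(Ju-Jv)/r\in Av$. The definition of $\varphi$ gives
$$\varphi(x,x)=0,\qquad \varphi(x,y)\ge(\|x\|-\|y\|)^2.\tag{2.1}$$

Uniform convexity will be used in the form
$$\|u_n\|\to d,\quad\|v_n\|\to d,\quad\liminf_n\|u_n+v_n\|\ge2d\quad\Longrightarrow\quad u_n-v_n\to0.\tag{2.2}$$
For $d>0$ this is the definition applied to $u_n/\|u_n\|$ and $v_n/\|v_n\|$, and for $d=0$ it is trivial.

The first three lemmas are known, and we include their proofs. The first is a special case of [13, Proposition 2].

**Lemma 2.1** *If $\varphi(p,v_n)\to0$, then $v_n\to p$.*

*Proof* By (2.1), $\|v_n\|\to\|p\|$, which settles the case $p=0$. If $p\neq0$, then (2.2) applies because
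$$\|p+v_n\|\,\|v_n\|\ge\langle p+v_n,Jv_n\rangle=\tfrac12\bigl(\|p\|^2+3\|v_n\|^2-\varphi(p,v_n)\bigr)\to2\|p\|^2.\qquad\square$$

The next proof is the classical midpoint argument for the existence of nearest points. For exact projections, the statement is contained in [11].

**Lemma 2.2** *Let $D_1\supset D_2\supset\cdots$ be closed convex sets with non-empty intersection $D$, and let $x\in E$. If $t_k\in D_k$ and $\|t_k-x\|^2\le\operatorname{dist}(x,D_k)^2+\eta_k$ with $\eta_k\to0$, then $t_k\to P_Dx$.*

*Proof* The numbers $d_k=\operatorname{dist}(x,D_k)$ increase to a limit $d\le\operatorname{dist}(x,D)$, and $\|t_k-x\|\to d$. For any indices $m_k\ge k$, the midpoint of $t_k$ and $t_{m_k}$ lies in $D_k$, so
$$\|(t_k-x)+(t_{m_k}-x)\|\ge2d_k.$$
By (2.2), $t_k-t_{m_k}\to0$. Thus $\{t_k\}$ is a Cauchy sequence. Its limit lies in $D$ at distance $d\le\operatorname{dist}(x,D)$ from $x$, so it is $P_Dx$. $\square$

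**Lemma 2.3** *Let $A$ be maximal monotone.*

(1) *If $0\in Aq$, then $\varphi(q,R^A_ru)\le\varphi(q,u)$ for all $u\in E$ and $r>0$.*

(2) *If $u_n\to p$, $R^A_{r_n}u_n\to p$ and $\inf_nr_n>0$, then $0\in Ap$.*

*Proof* (1) Put $v=R^A_ru$. Expanding $\varphi$ and using the monotonicity of $A$, we get
$$\varphi(q,u)-\varphi(q,v)=\varphi(v,u)+2\langle v-q,Ju-Jv\rangle\ge0.$$

(2) Put $v_n=R^A_{r_n}u_n$ and $\bar p=R^A_1p$, so that $Jp-J\bar p\in A\bar p$. By monotonicity,
$$\langle v_n-\bar p,Jp-J\bar p\rangle\le r_n^{-1}\langle v_n-\bar p,Ju_n-Jv_n\rangle\to0.$$
Hence $\langle p-\bar p,Jp-J\bar p\rangle\le0$. Therefore $\bar p=p$ and $0\in Ap$. $\square$

The last lemma is the form of (1.2) that we need.

**Lemma 2.4** *Let $\gamma\in[0,1]$, and let $c_i\ge0$ with $\sum_{i=0}^\infty c_i=1$. Let $q,x,u_0,u_1,\ldots\in E$ satisfy $\varphi(q,u_i)\le\varphi(q,u_0)$ for all $i$. Then the point*
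$$y=J^{-1}\Bigl[\gamma Jx+(1-\gamma)\sum_{i=0}^\infty c_iJu_i\Bigr]$$
*is well defined, the function $h(v)=\gamma\varphi(v,x)+(1-\gamma)\varphi(v,u_0)-\varphi(v,y)$ is continuous and affine, and*
$$(1-\gamma)\sum_{i=0}^\infty c_i\varphi(v,u_i)\le\varphi(v,y)+h(q)\qquad\text{for all }v\in E.\tag{2.3}$$
*In particular, $h(q)\ge0$.*

*Proof* By (2.1), the $u_i$ are bounded, so the series converge absolutely. The terms $\|v\|^2$ cancel in $h$, which leaves a continuous affine function. In
$$g(v)=\gamma\varphi(v,x)+(1-\gamma)\sum_{i=0}^\infty c_i\varphi(v,u_i)-\varphi(v,y)$$
the terms linear in $v$ cancel as well, by the definition of $y$. So $g$ is constant, and $g(v)=g(q)\le h(q)$. Dropping $\gamma\varphi(v,x)\ge0$ gives (2.3). Taking $v=y$ in (2.3) gives $h(q)\ge0$. $\square$

## 3 The iterative algorithm and its convergence

The following is [2, Theorem 3.1], with "smooth" in place of "uniformly smooth".

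**Theorem 3.1** *Let $E$ be a real uniformly convex and smooth Banach space, and let $A_i,B_i:E\to2^{E^*}$ be maximal monotone for $i\in N$. Let $\{a_i\}_{i\ge0}$ and $\{b_i\}_{i\ge0}$ be sequences in $(0,1)$, each with sum $1$. For $n,i\in N$, let $r_{n,i},s_{n,i},\delta_n,\vartheta_n>0$, $\alpha_n,\beta_n\in[0,1)$ and $e_n,\varepsilon_n\in E$. Put*
$$U_n=J^{-1}\Bigl[a_0J+\sum_{i=1}^\infty a_iJR^{A_i}_{r_{n,i}}\Bigr],\qquad
W_n=J^{-1}\Bigl[b_0J+\sum_{i=1}^\infty b_iJR^{B_i}_{s_{n,i}}\cdots R^{B_1}_{s_{n,1}}\Bigr],$$
*and consider the algorithm*
$$\begin{cases}
x_1\in E,\qquad C_1=Q_1=E,\\
y_n=J^{-1}[\alpha_nJx_n+(1-\alpha_n)JU_n(x_n+e_n)],\\
C_{n+1}=\{v\in Q_n:\varphi(v,y_n)\le\alpha_n\varphi(v,x_n)+(1-\alpha_n)\varphi(v,x_n+e_n)\},\\
w_n\in X_{n+1}=\{v\in C_{n+1}:\|x_1-v\|^2\le\|P_{C_{n+1}}x_1-x_1\|^2+\delta_n\},\\
z_n=J^{-1}[\beta_nJx_n+(1-\beta_n)JW_n(w_n+\varepsilon_n)],\\
Q_{n+1}=\{v\in C_{n+1}:\varphi(v,z_n)\le\beta_n\varphi(v,x_n)+(1-\beta_n)\varphi(v,w_n+\varepsilon_n)\},\\
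x_{n+1}\in Y_{n+1}=\{v\in Q_{n+1}:\|x_1-v\|^2\le\|P_{Q_{n+1}}x_1-x_1\|^2+\vartheta_n\},\quad n\in N.
\end{cases}\tag{3.1}$$
*Assume that*

(i) $Z=\bigcap_{i=1}^\infty(A_i^{-1}0\cap B_i^{-1}0)\ne\emptyset$;

(ii) $\inf_nr_{n,i}>0$ *and* $\inf_ns_{n,i}>0$ *for each* $i\in N$;

(iii) $\sup_n\alpha_n<1$ *and* $\sup_n\beta_n<1$;

(iv) $\delta_n\to0$ *and* $\vartheta_n\to0$;

(v) $e_n\to0$ *and* $\varepsilon_n\to0$.

*Then the algorithm is well defined. For every choice of $w_n\in X_{n+1}$ and $x_{n+1}\in Y_{n+1}$, the sequences $\{x_n\}$, $\{w_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $P_Zx_1$.*

*Proof* Name the points that are averaged at stage $n$:
$$u_{n,0}=x_n+e_n,\quad u_{n,i}=R^{A_i}_{r_{n,i}}u_{n,0};\qquad v_{n,0}=w_n+\varepsilon_n,\quad v_{n,i}=R^{B_i}_{s_{n,i}}v_{n,i-1}\qquad(i\in N).$$
In this notation,
$$Jy_n=\alpha_nJx_n+(1-\alpha_n)\sum_{i=0}^\infty a_iJu_{n,i},\qquad
Jz_n=\beta_nJx_n+(1-\beta_n)\sum_{i=0}^\infty b_iJv_{n,i}.\tag{3.2}$$
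We proceed in four steps.

*Step 1. The algorithm is well defined, and all $C_n$ and $Q_n$ are closed convex sets containing $Z$.*

Let $q\in Z$. Whatever $x_n$ and $w_n$ are, Lemma 2.3(1) gives
$$\varphi(q,u_{n,i})\le\varphi(q,u_{n,0}),\qquad\varphi(q,v_{n,i})\le\varphi(q,v_{n,i-1})\le\dots\le\varphi(q,v_{n,0}).$$
So Lemma 2.4 applies to both averages in (3.2). Let $h_n$ and $\tilde h_n$ be the corresponding continuous affine functions. They are non-negative on $Z$, and
$$C_{n+1}=Q_n\cap\{h_n\ge0\},\qquad Q_{n+1}=C_{n+1}\cap\{\tilde h_n\ge0\}.$$
By induction these sets are closed, convex and contain $Z$. The next point can always be chosen, since $P_{C_{n+1}}x_1\in X_{n+1}$ and $P_{Q_{n+1}}x_1\in Y_{n+1}$.

*Step 2. $w_n\to p$ and $x_n\to p$, where $D=\bigcap_n(C_n\cap Q_n)$ and $p=P_Dx_1$.*

By (i) and (iv), Lemma 2.2 applies to the sets $C_2\supset Q_2\supset C_3\supset Q_3\supset\cdots$ and the points $w_1,x_2,w_2,x_3,\ldots$, and gives the claim. By (v), we also have $u_{n,0}\to p$ and $v_{n,0}\to p$.

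*Step 3. $y_n\to p$ and $z_n\to p$; moreover, $u_{n,i}\to p$ and $v_{n,i}\to p$ for each $i$.*

Since $p\in C_{n+1}\cap Q_{n+1}$ and $\varphi$ is continuous,
$$\begin{aligned}
\varphi(p,y_n)&\le\alpha_n\varphi(p,x_n)+(1-\alpha_n)\varphi(p,u_{n,0})\to0,\\
\varphi(p,z_n)&\le\beta_n\varphi(p,x_n)+(1-\beta_n)\varphi(p,v_{n,0})\to0.
\end{aligned}$$
Hence $y_n\to p$ and $z_n\to p$ by Lemma 2.1. Fix $q\in Z$. Each of the values of $\varphi$ that make up $h_n(q)$ and $\tilde h_n(q)$ now tends to $\varphi(q,p)$, so $h_n(q)\to0$ and $\tilde h_n(q)\to0$. Taking $v=p$ in (2.3) and keeping one term of the sum, we obtain
$$\begin{aligned}
(1-\alpha_n)\,a_i\,\varphi(p,u_{n,i})&\le\varphi(p,y_n)+h_n(q)\to0,\\
(1-\beta_n)\,b_i\,\varphi(p,v_{n,i})&\le\varphi(p,z_n)+\tilde h_n(q)\to0.
\end{aligned}\tag{3.3}$$
By (iii) and Lemma 2.1, $u_{n,i}\to p$ and $v_{n,i}\to p$.

*Step 4. $p=P_Zx_1$.*

By (ii), Lemma 2.3(2) applies to the pairs $(u_{n,0},u_{n,i})$ and $(v_{n,i-1},v_{n,i})$. It gives $0\in A_ip$ and $0\in B_ip$ for every $i\in N$. Thus $p\in Z\subset D$. As $p$ is the unique point of $D$ nearest to $x_1$, it is also the unique such point of $Z$. $\square$

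The exact choices $w_n=P_{C_{n+1}}x_1$ and $x_{n+1}=P_{Q_{n+1}}x_1$ are allowed in (3.1), so Theorem 3.1 contains [2, Corollaries 3.2–3.4]. The variants in [2, Corollaries 3.5–3.7] use the generalized projection $\Pi_Kx$, the minimizer of $\varphi(\cdot,x)$ on a non-empty closed convex set $K$. For these we quote the inequality [1, 13]
$$\varphi(v,\Pi_Kx)\le\varphi(v,x),\qquad v\in K,\ x\in E.\tag{3.4}$$

**Corollary 3.2** *Under the assumptions of Theorem 3.1, its conclusion still holds after either one of the following changes in* (3.1):

(a) *$w_n\in X_{n+1}$ is replaced by $w_n=\Pi_{C_{n+1}}x_n$;*

(b) *$x_{n+1}\in Y_{n+1}$ is replaced by $x_{n+1}=\Pi_{Q_{n+1}}w_n$.*

*Proof* Only Step 2 changes. Note that $D=\bigcap_nC_n=\bigcap_nQ_n$. In case (a), Lemma 2.2 gives $x_n\to p$, and (3.4) gives $\varphi(p,w_n)\le\varphi(p,x_n)\to0$. In case (b), Lemma 2.2 gives $w_n\to p$, and (3.4) gives $\varphi(p,x_{n+1})\le\varphi(p,w_n)\to0$. In both cases Lemma 2.1 completes the step. $\square$

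*Remark 3.3* Conditions (ii) and (iii) are used only after (3.3), and for a fixed operator that part of the proof may be run along a subsequence. It is therefore enough to assume, in their place, that $\alpha_n,\beta_n\in[0,1]$ and
$$\limsup_n\min\{1-\alpha_n,r_{n,i}\}>0,\qquad\limsup_n\min\{1-\beta_n,s_{n,i}\}>0\qquad\text{for each }i\in N.$$
This also covers the computational experiments of [2, Sect. 3.2], where $\beta_n=1/n$ and so $\beta_1=1$.

*Remark 3.4* The proof differs from the one in [2] in the following ways.

(1) The four chains of estimates in Steps 1 and 9 of [2] are replaced by the single inequality (2.3), read at $v=y$ and at $v=p$.

(2) The products $R^{B_i}_{s_{n,i}}\cdots R^{B_1}_{s_{n,1}}$ need no convergence argument of their own. In [2], convergence is passed from each factor to the next by means of the sharper inequality $\varphi(q,R^A_ru)+\varphi(R^A_ru,u)\le\varphi(q,u)$. Here (3.3) treats each product directly.

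(3) The midpoint argument of Lemma 2.2 replaces Steps 3, 4, 6 and 7 of [2]. Mosco convergence, Tsukada's theorem and Xu's inequality are not used.

(4) All limits are taken at the one point $p$. Hence no uniform continuity of $J$ or $J^{-1}$ is used, and neither is the uniform convexity of $E^*$ on which the averaging arguments in [15, 16] rest.

## 4 Applications

The applications in [2, Sect. 4] carry over to uniformly convex and smooth spaces. It suffices to identify the zeros and the resolvents of the operators involved.

### 4.1 Convex minimization problems

Let $f:E\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Its subdifferential $\partial f$ is maximal monotone [20], and the zeros of $\partial f$ are the minimizers of $f$. The continuous convex function $\varphi(\cdot,u)$ has Gâteaux derivative $2(Jv-Ju)$ at $v$, so
$$R^{\partial f}_ru=\operatorname*{argmin}_{v\in E}\Bigl\{f(v)+\frac1{2r}\varphi(v,u)\Bigr\}.\tag{4.1}$$

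### 4.2 Variational inequalities

Let $K\subset E$ be non-empty, closed and convex, with normal cone $N_K$, and let $T:K\to E^*$ be monotone and hemicontinuous. The operator equal to $T+N_K$ on $K$ and empty elsewhere is maximal monotone [3]. Its zeros are the points $v\in K$ with $\langle y-v,Tv\rangle\ge0$ for all $y\in K$. Its resolvent sends $u$ to the unique $v\in K$ such that
$$\langle y-v,\;rTv+Jv-Ju\rangle\ge0\qquad\text{for all }y\in K.\tag{4.2}$$

### 4.3 Common solutions

**Theorem 4.1** *Let $E$ be a real uniformly convex and smooth Banach space. Let each $A_i$ and each $B_i$ arise from a problem as in Sect. 4.1 or Sect. 4.2, and suppose that these problems have a common solution. Let the parameters be as in Theorem 3.1 and satisfy* (ii)–(v). *Then the four sequences generated by* (3.1), *with resolvents given by* (4.1) *or* (4.2), *converge strongly to the common solution nearest to $x_1$.*

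*Proof* The operators are maximal monotone and $Z$ is the set of common solutions, so Theorem 3.1 applies. $\square$

The schemes for two operators $A$ and $B$ in [2, Theorems 4.1, 4.3 and 4.5] are obtained by taking $A_i=A$, $r_{n,i}=r_n$ and $s_{n,i}=s_n$ for all $i$, with $B_1=B$ and $B_i=0$ for $i\ge2$.
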